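\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb R^e\!/\mathbb R{\bf 1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tconv}{\operatorname{tconv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hit and Run Sampling \\ from Polytropes in $\tO(m\sqrt n)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a Hit and Run sampler with reflections for polytropes, the tropical polytopes that are also classically convex. Given a bounded polytrope of full dimension $n$, defined by $m$ difference inequalities with integer constants, it returns an almost uniform point in an expected $\tO(m\sqrt n)$ operations on real numbers. It needs no starting point and no rounding, and its cost is polylogarithmic in the magnitude of the constants and in the inverse accuracy. We also estimate the volume within a factor $1\pm\varepsilon$ in an expected $\tO(mn/\varepsilon^2)$ operations. In particular, a tropical simplex of positive volume with $e$ integer vertices can be sampled in $\tO(e^{5/2})$ operations. The method extends to tropical Laplace distributions on polytropes.
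\end{abstract}

\section{Introduction}

A Hit and Run (HAR) sampler explores a convex set by travelling along random lines. Such samplers are among the main tools for drawing random points from a convex body and for estimating its volume.

Smith proved in 1984 that HAR converges to the uniform distribution \cite{Smith}. In 1991, Dyer, Frieze and Kannan showed that the volume of a convex body can be estimated in polynomial time \cite{DFK}. Lov\'asz and Vempala proved in 2006 that HAR mixes from any interior point \cite{LVcorner}, and Cousins and Vempala later accelerated volume estimation by Gaussian cooling \cite{CV}. In 2026, Kook and Vempala showed that HAR has spectral gap $\Omega(1/(n^2C_P))$ on an $n$-dimensional body that contains a unit ball and has Poincar\'e constant $C_P$ \cite{KV26}. For a polytope with $m$ inequalities, Gatmiry, Kelner and Vempala use $\tO(m^{1/3}n^{4/3})$ steps from a warm start \cite{GKV}, and Gu, Shi, Tian and Yang use $\tO(m)$ steps \cite{GSTY}. A step of any of these samplers reads all $m$ inequalities.

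Yoshida, Miura and Barnhill brought HAR to the tropical projective torus $\T$ by replacing lines with tropical line segments \cite{YMB}. Their uniformity theorems concern \emph{polytropes} and come without a running time. They proposed volume estimation by cooling as the next step; see also \cite{BYM}. Some restriction on the polytope is necessary, since Gaubert and MacCaig showed that the volume of a general tropical polytope is NP-hard to approximate \cite{GM}. Polytropes include order polytopes, the sets of Lipschitz functions on weighted graphs and, up to a null set, all tropical simplices of positive volume. The published sampling bounds that we know for this class come from general convex bodies and are at least of order $mn$. For order polytopes, Wang recently reached $O(n^2\log n)$ operations after preprocessing \cite{Wang}, improving on Bubley and Dyer \cite{BD}.

We show that tropical structure makes sampling much faster. Each piece of a tropical line segment is parallel to the indicator vector ${\bf 1}_U$ of a set $U$ of coordinates. Our sampler moves along $n$ such directions at once, given by the cuts of a spanning tree. It proceeds as follows: (1) start near a tropical vertex, under a strong linear force and a weak logarithmic barrier; (2) estimate the typical slack of each inequality from a few other sample points; (3) build a tree from these estimates; (4) run with a random velocity and reflect at every hit, at logarithmic cost per hit; (5) change the force or the barrier slightly and return to (2).

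We count operations on real numbers: arithmetic, comparisons, square roots, $\exp$, $\log$, and draws of uniform or Gaussian variables. We put $n=e-1$ and use the coordinates with $x_e=0$. The symbol $\tO$ hides a power of $\log(m+W+1/\varepsilon)$.

\begin{theorem}\label{thm:main}
Let $\PP\subset\T$ be a bounded polytrope with nonempty interior, given by $m$ inequalities $x_i-x_j\le c_{ij}$ with integers $|c_{ij}|\le W$. Let $\theta\in[-W,W]^n$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] In an expected $\tO(m\sqrt n)$ operations one can draw a point of $\PP$ whose law is within total variation distance $\varepsilon$ of the density proportional to $\exp(-\ip\theta x)$.
\item[(b)] In an expected $\tO(mn/\varepsilon^2)$ operations one can estimate $\int_\PP\exp(-\ip\theta x)\,dx$ within a factor $1\pm\varepsilon$, with probability at least $3/4$.
\end{enumerate}
\end{theorem}

The case $\theta=0$ gives uniform sampling and the volume. The whole sampler costs as much as $\tO(\sqrt n)$ membership tests. Up to logarithms, this is the cost of Goldberg's algorithm for finding a single point of $\PP$ \cite{Goldberg}, although that task is now solvable in nearly linear time \cite{BNW}.

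Several ingredients are due to others. Reflected runs are the billiard walk of Gryazina and Polyak \cite{GP}. Their relaxation in time $O(\sqrt{C_P})$ is known in closely related settings \cite{CLW,EL,LPST}; we prove the version we need with the test function of Dolbeault, Mouhot and Schmeiser \cite{DMS}. Postponing the inspection of distant inequalities is an idea of Mangoubi and Vishnoi \cite{MV}. The tree data structure comes from the Laplacian solver of Kelner, Orecchia, Sidford and Zhu \cite{KOSZ}. Cooling with a linear force or a barrier appears in \cite{KaV,KV24}, and tuning one point's moves by other points appears in \cite{GW}. Our contribution is a schedule and a geometry in which these ideas fit together. A barrier of weight at most $n/m$ controls the Poincar\'e constant in tree coordinates, while the average inequality has to be inspected only $\tO(\sqrt n)$ times in total.

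Section~\ref{sec:basics} recalls tropical polytopes and some facts on log-concave measures. Section~\ref{sec:sampling} builds the sampler and proves part (a). Section~\ref{sec:volume} proves part (b). Section~\ref{sec:appl} treats tropical simplices, other distributions and linear extensions.

\section{Tropical Basics}\label{sec:basics}

We use the max-plus operations $a\oplus b=\max\{a,b\}$ and $a\odot b=a+b$. Volume on $\T$ is Lebesgue measure in the coordinates with $x_e=0$.

\begin{definition}[Tropical Polytope and Tropical Metric]
For $V=\{v^1,\dots,v^r\}\subset\T$, the set $\tconv(V)$ consists of all points $a_1\odot v^1\oplus\dots\oplus a_r\odot v^r$ with $a_l\in\R$. It is a \emph{tropical simplex} if $r=e$. The tropical metric is $d_{\rm tr}(x,y)=\max_i(x_i-y_i)-\min_i(x_i-y_i)$.
\end{definition}

\begin{definition}[Polytrope and Slack]
Take a directed graph on $[e]$ with $m$ arcs, without loops or parallel arcs, and give each arc $F=(i,j)$ a weight $c_F$. The \emph{slack} of $F$ is $s_F(x)=c_F-x_i+x_j$. The associated \emph{polytrope} is $\PP=\{x:s_F(x)\ge0\text{ for all }F\}$.
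\end{definition}

The set $\PP$ is bounded with nonempty interior exactly when the graph is strongly connected and every directed cycle has positive weight. Then $n<m\le n(n+1)$. The bounded polytropes are the tropical polytopes that are classically convex \cite{JK}. The next lemma is well known \cite{DS,BYM}.

\begin{lemma}\label{lem:simplex}
Suppose that $\tconv(v^1,\dots,v^e)$ has positive volume. Order the vertices so that $\sum_i v^i_i$ is maximal. Then, up to a null set, this simplex is the polytrope $\{x:x_i-x_j\le v^i_i-v^i_j\text{ for all }i\ne j\}$.
\end{lemma}

\begin{proof}
A point $x$ is in the simplex if and only if each coordinate $i$ attains $\min_j(x_j-v^l_j)$ for some $l$ \cite{DS}. So the polytrope is contained in the simplex. For almost every point of the simplex, each minimum is attained once, and this defines a bijection $l\mapsto i(l)$. It is the unique minimizer of $\sum_l(x_{i(l)}-v^l_{i(l)})$ among bijections. Hence it is the identity, and $x$ lies in the polytrope.
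\end{proof}

\begin{example}
The tropical triangle with vertices $(0,0,0)$, $(0,3,1)$, $(0,2,5)$ gives the inequalities $0\le x_2-x_1\le3$, $0\le x_3-x_1\le5$ and $-2\le x_3-x_2\le3$.
\end{example}

The Poincar\'e constant $C_P(\nu)$ is the least number such that $\Var_\nu f\le C_P(\nu)\,\E_\nu|\nabla f|^2$ for all smooth $f$. The letter $C$ denotes absolute constants that may change from line to line. We use the following facts.

\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave (Pr\'ekopa; see \cite{BL}).
\item[(F2)] If $s\ge0$ has a log-concave density and mean $\mu$, then this density is at most $C/\mu$ on $[0,\mu/2]$. Moreover $\Pr(s\le t\mu)\le Ct$, $\Pr(s\ge t\mu)\le C\exp(-t/C)$ and $\Var s\le C\mu^2$ (see \cite{LVgeom}).
\item[(F3)] If $\nu\propto\exp(-V)$ on a convex set and $D^2V\succ0$, then $\Var_\nu f\le\E_\nu\ip{(D^2V)^{-1}\nabla f}{\nabla f}$ \cite{BL}.
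\item[(F4)] Every log-concave $\nu$ satisfies $C_P(\nu)\le C\,\E_\nu|y-\E_\nu y|^2$ \cite{KLS}.
\item[(F5)] If $\nu$ is log-concave and $\nu'$ is its conditioning on a convex set of measure at least $1/2$, then $C_P(\nu)\le C\,C_P(\nu')$ \cite[Section 5]{Milman}.
\item[(F6)] Let $\nu\propto\exp(-V)$ with $V$ smooth and convex on $\R^d$, and let $L=\Delta-\ip{\nabla V}{\nabla}$. The functions $L\psi$ with $\psi\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\nu)$. They satisfy $\|\nabla\psi\|^2\le C_P(\nu)\|L\psi\|^2$ and $\|D^2\psi\|\le\|L\psi\|$, with the Hilbert--Schmidt norm on matrices \cite{BGL}.
\end{enumerate}

\section{Sampling from a Polytrope}\label{sec:sampling}

Fix $\PP$, $\theta$ and $\varepsilon$ as in Theorem~\ref{thm:main}. With a sufficiently large absolute constant $N_0$, put
\[
N=N_0+m+W+1/\varepsilon,\qquad \eta=N^{-20},\qquad k=\lceil30\log_2N\rceil .
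\]

\subsection{Cooling from a Vertex}

Compute a shortest path tree $T_0$ from the node $e$ in $\tO(m\sqrt n)$ operations \cite{Goldberg}. The point $v$ with $v_j=-\operatorname{dist}(e,j)$ is a tropical vertex of $\PP$, and the slacks of $T_0$ vanish there. Add $\delta=N^{-10}$ to $c_F$ for every $F\notin T_0$, and call the new polytrope $\PP'$. On $\PP'$, all coordinates and slacks are bounded by $R=e(W+1)\le N^2$.

Every cycle has weight at least $1$, so the original weights minus $1/e$ have no negative cycle. Hence some $o\in\PP$ has all slacks at least $1/e$, and
\[
\PP\subset\PP'\subset o+(1+e\delta)(\PP-o).
\]
Thus the integrals of $\exp(-\ip\theta x)$ over $\PP$ and $\PP'$ agree up to a factor $1+O(N^{-5})$. It suffices to treat $\PP'$, and from now on $\PP$ and $s_F$ refer to it. If the final point is outside the original polytrope, we return $v$ instead.

For $p=(\vartheta,\beta)$ with $\beta\ge0$, define
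\[
w_p(x)=\exp(-\ip\vartheta x)\prod_Fs_F(x)^\beta,\qquad Z(p)=\int_\PP w_p,\qquad \pi_p=w_p/Z(p).
\]
Define $\theta_0$ by $\ip{\theta_0}{x-v}=\sum_{F\in T_0}s_F(x)$. Put $\Lambda=N^{33}$, $J=\lfloor k\sqrt n\rfloor$ and $\beta_*=J^2/(k^2m)$, so that $n/(4m)\le\beta_*\le n/m<1$. The \emph{schedule} is the following sequence of parameters.
\begin{enumerate}
\item[(I)] The pairs $(\lambda\theta_0,\beta_*)$, with $\lambda$ decreasing from $\Lambda$ to $N^{-6}$.
\item[(II)] The pairs $(\lambda\theta,\beta_*)$, with $\lambda$ increasing from $N^{-6}$ to $1$.
\item[(III)] The pairs $(\theta,l^2/(k^2m))$ for $l=J-1,\dots,0$.
\end{enumerate}
In (I) and (II), each step multiplies $\lambda$ by $1+u$ with $|u|=1/(2k\sqrt n)$, except for a shorter last step. We write $w_j,Z_j,\pi_j$, for $j=0,\dots,K$, along the schedule. Here $K=O(\sqrt n\log^2N)$, and $\pi_K$ is the target.

\begin{lemma}\label{lem:start}
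In an expected $\tO(m)$ operations one can sample $\pi_0$ within total variation distance $\eta$ and compute $Z_0$ within a factor $1\pm\eta$.
\end{lemma}

\begin{proof}
The slacks $\sigma=(s_F)_{F\in T_0}$ are unimodular coordinates. On the orthant $\sigma\ge0$, the function $w_0$, extended by zero, equals
\[
\exp(-\Lambda\ip{\theta_0}v)\;b(\sigma)\prod_{F\in T_0}\sigma_F^{\beta_*}\exp(-\Lambda\sigma_F),\qquad b=\prod_{F\notin T_0}(s_F)_+^{\beta_*}.
\]
A slack outside $T_0$ is at least $\delta$ at $\sigma=0$, and it changes by at most $|\sigma|_1$. Therefore
\[
1-m|\sigma|_1/\delta\le b(\sigma)/b(0)\le\exp(m|\sigma|_1/\delta).
\]
Let the $\sigma_F$ be independent Gamma variables with shape $1+\beta_*$ and rate $\Lambda$; these can be drawn by rejection from exponential variables. Both bounds are then within $O(mn/(\delta\Lambda))=O(N^{-21})$ of $1$ in $L^1$. So we may replace $b(\sigma)$ by $b(0)$ for both tasks.
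\end{proof}

\begin{lemma}\label{lem:warm}
For $1\le j\le K$ we have $\pi_{j-1}\{d\pi_{j-1}/d\pi_j>2\}\le\eta$.
\end{lemma}

\begin{proof}
At the passage from (I) to (II), both linear terms are $O(N^{-2})$ on $\PP$, so the ratio is at most $2$ everywhere. For any other step $p\to p'$, consider
\[
M=\E_{\pi_p}\Bigl(\frac{d\pi_p}{d\pi_{p'}}\Bigr)^k=\frac{Z(p+k(p-p'))\,Z(p')^k}{Z(p)^{k+1}}.
\]
By Markov's inequality it suffices to show $\log M\le8$. Note that $p$ is the average of $p+k(p-p')$ and $p'$ with weights $1$ and $k$.

Suppose that $\lambda'=(1+u)\lambda$. A change of scale gives
\[
\lambda^{n+\beta m}Z(\lambda\vartheta,\beta)=\int\exp(-\ip\vartheta x)\prod_{F=(i,j)}(\lambda c_F-x_i+x_j)_+^\beta\,dx .
\]
This is log-concave in $\lambda$ by (F1). Since $n+\beta_*m\le2n$,
\[
\log M\le-2n\bigl[\log(1-ku)+k\log(1+u)\bigr]\le2n(k^2+k)u^2\le1 .
\]

Suppose that $\beta=l^2/(k^2m)$ and $\beta'=(1-u)\beta$, where $u=(2l-1)/l^2\le2/l$. The function $\beta\log(s/\beta)$ is jointly concave. So $\log Z(\theta,\beta)-m\beta\log\beta$ is concave for $\beta\ge0$, by (F1) and continuity. Hence
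\[
\log M\le m\beta\bigl[(1+ku)\log(1+ku)+k(1-u)\log(1-u)\bigr]\le m\beta(k^2+k)u^2\le8 .\qedhere
\]
\end{proof}

\subsection{A Piecewise Linear Barrier}

Until the end of Section~\ref{sec:hits} we fix an index $j\ge1$, with parameter $(\vartheta,\beta)$. To compute hits exactly, we replace $-\log s$ by the maximum $\varphi(s)$ of its tangent lines at the points $\zeta,2\zeta,\dots,\lceil R/\zeta\rceil\zeta$. Here $\zeta=N^{-C}$ will be chosen in Lemma~\ref{lem:lin}. The function $\varphi$ is convex and decreasing, and on $(0,R]$
\begin{equation}\label{eq:phi}
\varphi(s)\le-\log s,\qquad|\varphi'(s)|\le\min\{2/s,1/\zeta\}.
\end{equation}
The tangent that is active at a given $s$ is found by binary search. Let $\tilde\pi$ be the probability measure on $\PP$ with density proportional to
\[
\tilde w=\exp\Bigl(-\ip\vartheta x-\beta\sum_F\varphi(s_F)\Bigr),
\]
and let $\mu_F=\E_{\tilde\pi}s_F$.

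\begin{lemma}\label{lem:lin}
Under $\tilde\pi$, the density of $s_F$ is at most $N^{O(1)}$. So is the joint density of $s_F$ and $s_{F'}$ when the arcs are distinct and not opposite. These exponents do not depend on $\zeta$. For a suitable $\zeta=N^{-C}$ we have $Z_j\ge(1-\eta)\int_\PP\tilde w$, and hence $(1-\eta)\pi_j\le\tilde\pi$.
\end{lemma}

\begin{proof}
The cube $B$ with center $o$ and side $1/e$ lies in $\PP$. Put $h=1/(m+2R|\vartheta|_1)$. For $b\in B$, the map $x\mapsto(1-h)x+hb$ sends $\PP$ into itself and multiplies each slack by at least $1-h$. By \eqref{eq:phi}, it lowers $\tilde w$ by at most a constant factor. It also shrinks volumes of any dimension by at most a constant factor.

Let $\Pi$ be the map $s_F$ or $(s_F,s_{F'})$, of rank $r\le2$, and let $\varrho$ be the density of its law. It follows that $\varrho((1-h)a+h\Pi(b))\ge\varrho(a)/C$ for all $a\in\R^r$ and $b\in B$. The linear part of $\Pi$ has a nonzero integer minor of size $r$, so $\Pi(B)$ has volume at least $e^{-r}$. Since $\varrho$ has integral $1$, we get $\varrho(a)\le C(e/h)^r=N^{O(1)}$.

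In particular, with $\tilde\pi$-probability $1-N^{O(1)}\sqrt\zeta$ all slacks exceed $\sqrt\zeta$. For such slacks $-\log s-\varphi(s)\le C\zeta$, so $w_j\ge\exp(-Cm\zeta)\tilde w$. This gives the bound on $Z_j$ for small $\zeta$. The last claim follows because $w_j\le\tilde w$ everywhere.
\end{proof}

\subsection{Choosing Directions from a Tree}

We call numbers $\ell_F$ \emph{accurate} if $\mu_F/C\le\ell_F\le C\mu_F\log N$ for all $F$, with a fixed large constant $C$. By Lemma~\ref{lem:lin}, accurate numbers lie between $N^{-O(1)}$ and $N^{O(1)}$. Put $\tau=\beta^{-1/2}$ if $\beta>0$, and $\tau=\sqrt m$ if $\beta=0$.

A spanning tree $T$ on $[e]$ with lengths $r_{ab}>0$ defines coordinates $y\in\R^n$ by
\[
y_{ab}=\frac{x_a-x_b}{\tau r_{ab}},\qquad\{a,b\}\in T,
\]
where each edge has a fixed orientation. Changing one coordinate $y_{ab}$ moves $x$ along ${\bf 1}_U$, where $U$ is a component of $T-\{a,b\}$. Let $a_F$ be the gradient of $s_F$ in these coordinates. Its entries are $\pm\tau r_{ab}$ on the tree path between the ends of $F$, and zero elsewhere.

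\begin{lemma}\label{lem:tree}
Given accurate $\ell_F$, in $\tO(m)$ operations one can find $T$ and $r$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:tree}
\sum_F\frac{a_Fa_F^{\mathsf T}}{\ell_F^2}\succeq\tau^2I,\qquad\sum_F\frac{|a_F|^2}{\ell_F^2}=\tO(\tau^2n).
\end{equation}
\end{lemma}

\begin{proof}
Let $L_G$ be the Laplacian in which the arc $F$ is an undirected edge of conductance $\ell_F^{-2}$. The algorithm of Spielman and Srivastava \cite{SS}, with logarithmic oversampling, finds a weighted graph $H$ with $\tO(n)$ edges such that $L_G/3\preceq L_H\preceq L_G$ with probability $1-\eta$. The algorithm of Abraham and Neiman \cite{AN} finds a spanning tree $T$ of $H$ whose total stretch $\operatorname{tr}(L_T^+L_H)$ is $\tO(n)$. Both take $\tO(m)$ operations.

Let $r_{ab}^2$ be the resistances of the edges of $T$ in $H$. Then $x^{\mathsf T}L_Tx=\tau^2|y|^2$, so $L_T\preceq L_G$ is the first claim. The second sum is $\tau^2\operatorname{tr}(L_T^+L_G)\le3\tau^2\operatorname{tr}(L_T^+L_H)$.
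\end{proof}

The sparsification matters here: it puts $n$ rather than $m$ in the second bound. For the next two subsections we assume that the $\ell_F$ are accurate and that \eqref{eq:tree} holds.

\subsection{Running with Reflections}

We give each inequality one extra coordinate $z_F$, so that the barrier becomes a family of flat walls. Define the polyhedron
\[
D=\{\xi=(y,z)\in\R^n\times\R^m:\ s_F(y)\ge0,\ z_F\ge\beta\varphi(s_F(y))\text{ for all }F\}.
\]
The facets arising from these two conditions are the \emph{walls of $F$}. Let $\nu$ be the probability measure on $D$ with density proportional to $\exp(-\ip g\xi)$, where $\ip g\xi=\ip\vartheta x+\sum_Fz_F$. Under $\nu$, the point $x$ has law $\tilde\pi$. The \emph{gaps} $\gamma_F=z_F-\beta\varphi(s_F)$ are standard exponential variables, independent of each other and of $x$.

\begin{lemma}\label{lem:poincare}
We have $C_P(\nu)\le C\log^2N$.
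\end{lemma}

\begin{proof}
A product of standard exponential laws has Poincar\'e constant $4$. If $\beta=0$, then $\nu$ is the product of such a law with $\tilde\pi$. By \eqref{eq:tree} and (F2),
\[
\E|y-\E y|^2\le\frac1m\sum_F\frac{\Var s_F}{\ell_F^2}\le C,
\]
so (F4) applies.

Let $\beta>0$ and $\kappa=C\log N$. Let $\nu'$ be $\nu$ conditioned on the convex set where $s_F\le\kappa\ell_F$ and $z_F\ge-\beta\log s_F$ for all $F$. This set has measure at least $1/2$, by (F2) and Lemma~\ref{lem:lin}. By (F5) it suffices to bound $C_P(\nu')$.

Under $\nu'$, the law of $y$ is $\pi_j$ restricted to a convex set, and the variables $z_F+\beta\log s_F$ are independent standard exponentials. Let $A$ be the matrix with rows $\sqrt\beta\,a_F^{\mathsf T}/s_F$. The potential of $y$ has Hessian $A^{\mathsf T}A$, and \eqref{eq:tree} gives $A^{\mathsf T}A\succeq\beta\tau^2\kappa^{-2}I=\kappa^{-2}I$. For smooth $f$ put $\bar f(y)=\E[f\mid y]$. Then
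\[
\nabla\bar f=\E[\nabla_yf\mid y]-\sqrt\beta\,A^{\mathsf T}\E[\nabla_zf\mid y].
\]
Since $A(A^{\mathsf T}A)^{-1}A^{\mathsf T}$ is an orthogonal projection, (F3) gives
\[
\Var\bar f\le2\kappa^2\,\E|\nabla_yf|^2+2\beta\,\E|\nabla_zf|^2 .
\]
Adding $\E\Var(f\mid y)\le4\,\E|\nabla_zf|^2$ completes the proof.
\end{proof}

A \emph{run} from $\xi$ draws a standard Gaussian velocity $u$ and a uniform time in $[0,t_*]$. For that time it follows $\ddot\xi=-g$, with specular reflection at the facets of $D$. Let $Q$ be the resulting Markov kernel on positions.

We use the standard properties of billiard flows \cite[Chapter 6]{CFS}. They rest on Liouville's theorem and on recurrence on the compact energy surfaces, and they are unaffected by the constant force. Almost every trajectory has finitely many hits in bounded time, each in the relative interior of a facet. The flow preserves $\nu\otimes\mathcal N(0,I)$ and is reversed by $u\mapsto-u$, so $Q$ is self-adjoint on $L^2(\nu)$. Let $\nn$ be the inner unit normal, and let $\nu_\partial$ be surface measure weighted by the density of $\nu$. In stationarity, the outgoing velocities $u^+$ satisfy
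\begin{equation}\label{eq:flux}
\E\sum_{\text{hits in }[0,t]}\Phi(\xi,u^+)=t\int_{\partial D}\E_u\bigl[\Phi(\xi,u)\ip u\nn_+\bigr]\,d\nu_\partial\qquad(\Phi\ge0).
\end{equation}
The same holds for the negatives of the incoming velocities.

\begin{lemma}\label{lem:gap}
If $t_*\ge C\sqrt{C_P(\nu)}$, then $\ip f{(I-Q)f}\ge\frac1{24}\Var_\nu f$ for all $f\in L^2(\nu)$.
\end{lemma}

\begin{proof}
We may assume that $f$ is bounded and has mean zero. Put $L=\Delta-\ip g\nabla$. We first find $\psi_l\in C_c^\infty(\R^{n+m})$ such that, with norms in $L^2(\nu)$,
\begin{equation}\label{eq:psi}
\begin{gathered}
L\psi_l\to-f,\qquad\int_{\partial D}|\partial_\nn\psi_l|\,d\nu_\partial\to0,\\
\limsup\|\nabla\psi_l\|\le\tfrac12t_*\|f\|,\qquad\limsup\|D^2\psi_l\|\le\|f\|.
\end{gathered}
\end{equation}

Take a smooth convex $\chi\ge0$ that vanishes exactly on $D$ and grows quadratically with the distance to $D$. Let $\nu_l\propto\exp(-\ip g\xi-l\chi)$, and let $L_l$ be its operator from (F6). Then $\nu_l(D)\to1$, and $\nu$ is $\nu_l$ conditioned on $D$. By (F5), $C_P(\nu_l)\le C\,C_P(\nu)$ for large $l$. Extend $f$ by zero and choose $\psi_l$ with $\|L_l\psi_l+f\|_{L^2(\nu_l)}\le1/l$. Since $L_l=L$ on $D$, (F6) gives all of \eqref{eq:psi} except the boundary condition.

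For $h\in C_c^\infty$, the function $hL_l\psi_l+\ip{\nabla h}{\nabla\psi_l}$ has $\nu_l$-integral zero. Its integral outside $D$ tends to zero, by the Cauchy--Schwarz inequality. Green's formula on $D$ then gives $\int h\,\partial_\nn\psi_l\,d\nu_\partial\to0$. The fields $\nabla\psi_l$ are bounded in $H^1(D,\nu)$. By Mazur's lemma, we may pass to convex combinations that converge strongly in this space. The boundary of $D$ is uniformly Lipschitz and the density of $\nu$ is log-affine, so the traces converge in $L^2(\nu_\partial)$, and $\nu_\partial$ is finite. The limit of the normal traces is orthogonal to every $h$, so it is zero. This proves \eqref{eq:psi}.

Along a stationary trajectory, put $Y_t=\ip{u_t}{\nabla\psi_l(\xi_t)}$. Between hits, its derivative is
\[
X_t=\ip{D^2\psi_l(\xi_t)\,u_t}{u_t}-\ip g{\nabla\psi_l(\xi_t)}.
\]
The velocity is Gaussian, so $\E[X_t\mid\xi_t]=L\psi_l(\xi_t)$ and $\E X_t^2=\|L\psi_l\|^2+2\|D^2\psi_l\|^2$. At a hit, $Y$ jumps by $2\ip{u^+}\nn\partial_\nn\psi_l$. By \eqref{eq:flux} and \eqref{eq:psi}, the sum of the jumps tends to zero in $L^1$. Also $\E[f(\xi_0)Y_0]=0$. Therefore
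\[
\E[f(\xi_0)Y_{t_*}]=t_*\ip f{L\psi_l}+\int_0^{t_*}\E\bigl[(f(\xi_0)-f(\xi_t))X_t\bigr]dt+o(1).
\]
The left side has absolute value at most $\|f\|\|\nabla\psi_l\|$. Letting $l\to\infty$ gives
\[
\tfrac12t_*\|f\|^2\le\sqrt3\,\|f\|\int_0^{t_*}\bigl(\E(f(\xi_0)-f(\xi_t))^2\bigr)^{1/2}dt .
\]
So the time average of $\E(f(\xi_0)-f(\xi_t))^2$ is at least $\|f\|^2/12$. This average equals $2\ip f{(I-Q)f}$.
\end{proof}

By Lemma~\ref{lem:poincare} we may, and do, take $t_*=C\log N$.

\subsection{Finding the Hits}\label{sec:hits}

Between hits, $y(t)=y^0+ty^1-t^2g_y/2$, where $g_y$ is the $y$-part of $g$. A reflection in a wall of $F$ changes the trajectory of $z_F$ and adds multiples of $a_F$ to $y^0$ and $y^1$. The data structure of \cite[Section 5]{KOSZ} stores a flow on a tree with resistances. In $O(\log n)$ operations it adds a constant along a path, or returns the potential drop along a path. We store the flows $y^0_{ab}/r_{ab}$ and $y^1_{ab}/r_{ab}$, with resistances $r_{ab}^2$, and we precompute $|a_F|$ and $\ip{a_F}{g_y}$. Evaluating $s_F$, $\gamma_F$ and their velocities then costs $\tO(1)$, and so does a reflection.

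It remains to avoid looking at every arc after every hit. Put $b=\log N$ and define the \emph{safe time} of $F$ by
\[
\rho_F=\frac1{10b}\min\{1,\gamma_F\}\min\{1,s_F/|a_F|\}.
\]
Algorithm~\ref{alg:run} uses a time step $\omega=N^{-C}$, chosen in the proof below.

\begin{algorithm}[H]
\caption{One run in $D$}\label{alg:run}
\begin{algorithmic}
\State {\bf Input:} A point $\xi\in D$.
\State {\bf Output:} The end point of a run from $\xi$.
\State Draw the velocity and the duration. Schedule an inspection of each arc at time $0$.
\State Process the following events in order of time, using a priority queue.
\State \quad \emph{Inspection of $F$ at time $t$:} schedule the next one at $t+\max\{\rho_F,\omega\}$. If $\rho_F<\omega$, \emph{watch} $F$ until then. Abort if two arcs are watched at once.
\State \quad \emph{Hit of a wall of the watched arc:} reflect, and compute its next hit.
\State \Return the position at the end of the duration.
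\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:run}
Let $\xi$ have law $\nu$. There is an event of probability at least $1-\eta$ on which Algorithm~\ref{alg:run} computes the run exactly. The expected number of operations spent on this event is $\tO(m+\tau\sqrt{mn})$.
\end{proposition}

\begin{proof}
We study the exact stationary trajectory on $[0,t_*]$. By accuracy, \eqref{eq:tree} and the Cauchy--Schwarz inequality,
\[
\mathcal W:=m+\sum_F\frac{|a_F|}{\mu_F}=\tO(m+\tau\sqrt{mn}).
\]

\emph{Number of hits.} The wall $s_F=0$ has $\nu_\partial$-measure $|a_F|$ times the density of $s_F$ at $0$. By (F2), this is at most $C|a_F|/\mu_F$. By \eqref{eq:phi} and (F2), the other walls of $F$ have total measure
\[
\E\sqrt{1+\beta^2\varphi'(s_F)^2|a_F|^2}\le1+C|a_F|\log N/\mu_F .
\]
So \eqref{eq:flux} shows that the expected number of hits is $\tO(\mathcal W)$.

\emph{Speeds.} Except with probability $\eta/2$, we have
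\begin{equation}\label{eq:speed}
|\dot s_F|\le b|a_F|\quad\text{and}\quad|\dot z_F|\le b\qquad\text{for all }F\text{ and all }t\le t_* .
\end{equation}
Indeed, velocities are affine in $t$ between hits. So it suffices to check \eqref{eq:speed} at $0$, at $t_*$ and on both sides of each hit. By the Gaussian tail bound and \eqref{eq:flux}, the expected number of violations is $\tO(m\mathcal W)\exp(-b^2/4)$. In what follows we work on the event \eqref{eq:speed}.

\emph{Safe times are safe.} Fix a time $t$ and put $\alpha=\min\{1,\gamma_F(t)\}$. Within time $\rho_F(t)$ of $t$, in either direction, $s_F$ changes by at most $\alpha s_F(t)/10$ and $z_F$ by at most $\alpha/10$. By \eqref{eq:phi}, $\gamma_F$ changes by at most $2\alpha/9+\alpha/10\le\alpha/3$. So no wall of $F$ is hit, and $\rho_F$ stays above $\rho_F(t)/2$. Applying this at $t'$ gives
\begin{equation}\label{eq:stable}
\rho_F(t)\le r\ \text{ and }\ |t'-t|\le r\quad\Longrightarrow\quad\rho_F(t')\le2r .
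\end{equation}
Hence only a watched arc can be hit. We take $\omega$ so small that $b|a_F|\omega\le\zeta$ for all $F$, which is possible since $|a_F|\le N^{O(1)}$. During one watch, only $O(1)$ tangents in $\varphi$ can then be active. The next hit is found by solving $O(1)$ quadratic equations. Thus the algorithm is exact unless it aborts.

\emph{Number of inspections.} By \eqref{eq:stable}, the arc $F$ is inspected at most
\[
1+2\int_0^{t_*}\frac{dt}{\max\{\rho_F(t),\omega\}}
\]
times. Write $10b\rho_F=\alpha_F\sigma_F$ with $\alpha_F=\min\{1,\gamma_F\}$ and $\sigma_F=\min\{1,s_F/|a_F|\}$. These two factors are independent and at most $1$, so
\[
10b\max\{\rho_F,\omega\}\ge\max\{\alpha_F,\omega\}\max\{\sigma_F,\omega\}.
\]
For $r<1$ we have $\Pr(\alpha_F\le r)\le r$ and $\Pr(\sigma_F\le r)\le Cr|a_F|/\mu_F$. So the integral has expectation $\tO(1+|a_F|/\mu_F)$. The sum over $F$ is $\tO(\mathcal W)$.

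\emph{Aborting.} Suppose that $F$ and $F'$ are watched at once. By \eqref{eq:stable}, both safe times are at most $4\omega$ at some multiple of $\omega$ in $[0,t_*]$. The gaps are independent, and $\Pr(\alpha_F\le r)\le r^{3/4}$ for all $r\ge0$. At a fixed time, the event therefore has probability at most
\[
(40b\omega)^{3/2}\,\E(\sigma_F\sigma_{F'})^{-3/4}\le N^{O(1)}\omega^{3/2}.
\]
Here we used Lemma~\ref{lem:lin}; for opposite arcs, note that one of the two slacks is at least $1/2$. A union bound over pairs and times gives $N^{O(1)}\omega^{1/2}$. This is at most $\eta/2$ for a suitable $\omega=N^{-C}$.
\end{proof}

\subsection{The Sampler}

Algorithm~\ref{alg:main} moves $k+1$ points along the schedule. Each point is updated with a tree built from the other points, so the tree is almost independent of the point that uses it.

\begin{algorithm}[H]
\caption{HAR sampling from a polytrope}\label{alg:main}
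\begin{algorithmic}
\State {\bf Input:} A polytrope $\PP$, a vector $\theta$ and an accuracy $\varepsilon$.
\State {\bf Output:} A random point of $\PP$.
\State Draw $x^0,\dots,x^k$ independently by Lemma~\ref{lem:start}.
\For{$j=1,\dots,K$}
\For{$i=0,\dots,k$}
\State Set $\ell_F=\max_{i'\ne i}s_F(x^{i'})$ and build a tree by Lemma~\ref{lem:tree}.
\State Lift $x^i$ to a point $\xi\in D$ by drawing independent exponential gaps.
\State Repeat $C\log N$ times: with probability $1/2$, apply Algorithm~\ref{alg:run} to $\xi$.
\State Replace $x^i$ by the projection of $\xi$ to $\PP$.
\EndFor
\EndFor
\State \Return $x^0$. On any failure, or after $N^{10}$ operations, stop and return $v$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:update}
Consider one pass through the inner loop. Suppose that the $k+1$ points are independent, that $x^i$ has law $\pi_{j-1}$, and that each other point has law $\pi_{j-1}$ or $\pi_j$. Outside an exceptional event of probability $\tO(\eta)$, the expected cost is $\tO(m+\tau\sqrt{mn})$. The new joint law is within $\tO(\eta)$ of the product law in which $x^i$ has law $\pi_j$.

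If the initial law is weighted by a function $h(x^i)$ with $0\le h\le2$, then the resulting measure is within $\tO(\eta)$ of $\E_{\pi_{j-1}}h$ times this product law.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:warm} and~\ref{lem:lin}, each of $\pi_{j-1}$ and $\pi_j$ is at most $4\tilde\pi$ after removing mass $\eta$. By (F2), each of the other $k$ points satisfies $s_F\ge\mu_F/C$ with probability at least $1/2$. It satisfies $s_F\le C\mu_F\log N$ for all $F$, except with probability $2\eta$. So the $\ell_F$ are accurate and \eqref{eq:tree} holds, except with probability $m2^{-k}+O(k\eta)$.

Condition on the other points and on the tree. This does not change the law of $x^i$. After removing mass at most $2\eta$, the weighted law of the lift is at most $8\nu$. This bound is preserved by $Q$. Hence the failure probability and the expected cost of each run are at most $8$ times those in Proposition~\ref{prop:run}.

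By Lemma~\ref{lem:gap}, the kernel $(I+Q)/2$ contracts mean-zero functions in $L^2(\nu)$ by a factor $47/48$. After $C\log N$ steps, the measure is within $\eta$ of a multiple of $\nu$. The projection of $\nu$ is $\tilde\pi$, which is within $\eta$ of $\pi_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First ignore the limit on the number of operations. Apply Proposition~\ref{prop:update} to each of the $(k+1)K$ updates, coupling the current law with the product law before each one. The errors and the exceptional probabilities add up to $\tO(\sqrt n\,\eta)\le N^{-19}$. So the output is within $N^{-19}$ of $\pi_K$.

In (I) and (II) we have $\tau\le2\sqrt{m/n}$, so each of these $\tO(\sqrt n)$ updates costs $\tO(m)$. In (III) we have $\tau\le k\sqrt m/\max\{l,1\}$, so the total cost is
\[
\sum_{l=0}^{J-1}\tO\Bigl(m+\frac{m\sqrt n}{\max\{l,1\}}\Bigr)=\tO(m\sqrt n).
\]
With the limit of $N^{10}$ operations in place, the exceptional events add at most $1$ to the expected cost. By Markov's inequality, the limit is reached with probability at most $N^{-8}$. Together with the passage to $\PP'$, the total variation error is $O(N^{-5})\le\varepsilon$.
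\end{proof}

\section{Estimating the Volume of a Polytrope}\label{sec:volume}

The intermediate points of Algorithm~\ref{alg:main} also estimate the integral, by the usual telescoping product \cite{DFK,CV}. Run the algorithm $S=\lceil1000K/\varepsilon^2\rceil$ times independently. Let $X_j$ be the value of $x^0$ after phase $j$, and let $R_j$ be the average of $w_{j-1}(X_j)/w_j(X_j)$ over the $S$ executions. We return
\[
\widehat Z=\widehat Z_0\Big/\prod_{j=1}^KR_j ,
\]
where $\widehat Z_0$ is the estimate from Lemma~\ref{lem:start}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Each ratio costs $O(m)$ operations. So the expected total is $\tO(Sm\sqrt n)=\tO(mn/\varepsilon^2)$.

Put $h_j=\min\{2,d\pi_{j-1}/d\pi_j\}$. By Lemma~\ref{lem:warm}, $1-\eta\le\E_{\pi_j}h_j\le1$. Again ignore the limit on operations, and let $h_j(X_j)$ take any value in $[0,2]$ after an exceptional event. Then $\E h_j(X_j)=1+O(N^{-19})$. For $i<j$, apply the weighted form of Proposition~\ref{prop:update} to the first update of phase $i+1$, and the unweighted form afterwards. This gives
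\[
\E\bigl[h_i(X_i)h_j(X_j)\bigr]=1+O(N^{-19}).
\]
Let $\epsilon_j$ be the average of $h_j(X_j)-1$ over the executions. Then $\E\epsilon_j^2\le1/S+O(N^{-19})$, and $\E\epsilon_i\epsilon_j=O(N^{-19})$ for $i\ne j$. Since $S\le N^3$, both $\sum_j\epsilon_j^2$ and $(\sum_j\epsilon_j)^2$ have expectation at most $2K/S$. With probability at least $9/10$, both are at most $\varepsilon^2/25$. In that case
\[
\Bigl|\sum_j\log(1+\epsilon_j)\Bigr|\le\frac\varepsilon5+\frac{\varepsilon^2}{25}\le\frac\varepsilon4 .
\]

Except with probability $O(SN^{-8})$, no execution fails or reaches its limit, and the truncation at $2$ in $h_j$ is never active. Then $R_j=(1+\epsilon_j)Z_{j-1}/Z_j$ for every $j$. Thus $|\log(\widehat Z/Z_K)|\le\varepsilon/4+2\eta$ with probability at least $3/4$. Finally, $Z_K$ is the required integral up to a factor $1+O(N^{-5})$.
\end{proof}

\section{Applications}\label{sec:appl}

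\subsection{Tropical Simplices}

\begin{corollary}
Let a tropical simplex in $\T$ have positive volume and integer vertices with entries bounded by $W$. It can be sampled within total variation distance $\varepsilon$ of uniform in an expected $\tO(e^{5/2})$ operations. Its volume can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in an expected $\tO(e^3/\varepsilon^2)$ operations.
\end{corollary}

\begin{proof}
The ordering in Lemma~\ref{lem:simplex} is an optimal assignment, which can be found in $\tO(e^{5/2})$ operations \cite{GT}. Apply Theorem~\ref{thm:main} with $m=e(e-1)$.
\end{proof}

The simplex need not be classically convex. This covers the three-dimensional example used in the experiments of \cite{YMB}.

\subsection{Sampling with a Given Distribution}

\begin{corollary}
Let $\PP$, $\theta$ and $\varepsilon$ be as in Theorem~\ref{thm:main}. For $l=1,\dots,r$, let $f_l$ be $\max_{i\in U_l}(c_{li}+x_i)$ or $\max_{i\in U_l}(c_{li}-x_i)$, with $U_l\subset[e]$ nonempty and integers $|c_{li}|\le W$. Let $1/W\le\lambda_l\le W$ and $m'=m+\sum_l|U_l|$. The density on $\PP$ proportional to
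\[
\exp\Bigl(-\ip\theta x-\sum_l\lambda_lf_l(x)\Bigr)
\]
can be sampled within total variation distance $\varepsilon$ in an expected $\tO(m'\sqrt{e+r})$ operations. Here $\tO$ also hides powers of $\log m'$.
\end{corollary}

\begin{proof}
Let $W'=\lceil N+r\rceil^3$. For $f_l$ of the first kind, add a coordinate $t_l$ with $f_l(x)\le t_l\le W'$, and add $\lambda_lt_l$ to the linear term. For the second kind, do the same with $-t_l$ in place of $t_l$. All the new conditions are difference inequalities, so we obtain a bounded polytrope with nonempty interior. Integrating out $t_l$ gives $\lambda_l^{-1}\exp(-\lambda_lf_l(x))$, with relative error $\exp(-\lambda_l(W'-f_l(x)))$. These errors sum to less than $\varepsilon/10$. Apply Theorem~\ref{thm:main}(a) with accuracy $\varepsilon/2$ and discard the new coordinates.
\end{proof}

The tropical distance to a point is a sum of two such functions. So for an integer center $\mu$ and a scale $\sigma$ within these bounds, the tropical Laplace density $\exp(-d_{\rm tr}(x,\mu)/\sigma)$ of \cite{YMB} can be sampled on $\PP$ in $\tO(m\sqrt n)$ operations. The corollary also covers products of such densities, and convex piecewise linear functions of the differences $x_i-x_j$, since $(x_i-x_j-c)_+=\max\{x_i-c,x_j\}-x_j$.

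\subsection{Linear Extensions}

\begin{corollary}
Let a poset on $n$ elements be generated by $m\ge n$ given relations. A linear extension within total variation distance $\varepsilon$ of uniform can be drawn in an expected $\tO(m\sqrt n)$ operations. The number of linear extensions can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in an expected $\tO(mn/\varepsilon^2)$ operations.
\end{corollary}

\begin{proof}
The order polytope is a polytrope with $m+2n$ inequalities and $W=1$. It is divided into simplices of volume $1/n!$, one for each linear extension \cite{Stanley}. Sorting the coordinates of a uniform point therefore gives a uniform linear extension.
\end{proof}

For $m\le n^{3/2-c}$ with fixed $c>0$, this improves on the $O(n^2\log n)$ sampler of \cite{Wang}.

\section{Conclusion}

We have shown that a bounded, full-dimensional polytrope with integer data can be sampled from scratch for the price of $\tO(\sqrt n)$ passes over its inequalities. Its volume can be estimated for the price of $\tO(n/\varepsilon^2)$ passes. This carries out, for polytropes and tropical simplices, the program of sampling and volume estimation proposed in \cite{YMB}. By \cite{GM}, the volume estimate cannot extend to all tropical polytopes unless NP has randomized polynomial time algorithms.

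The bounds count exact operations on real numbers. We have not analyzed finite precision, and we have not tested the sampler numerically. The factor $\sqrt n$ arises twice, in the length of the schedule and in the length of the runs once the barrier is gone. A nearly linear time sampler would have to remove both. For dense polytropes, a natural first goal is $\tO(m+n^{3/2})$, which would be nearly linear in the size of the vertex matrix.

\end{document}
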